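# The Optimal Number of Forward Solves for Repeated Sampling in Bayesian Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty quantification in a Bayesian linear inverse problem requires many draws from a high-dimensional Gaussian distribution, and its cost is measured in forward and adjoint solves. We determine this cost up to logarithmic factors, for every square-summable bound $\lambda_1\ge\lambda_2\ge\cdots$ on the eigenvalues of the prior-preconditioned Hessian and every number $M$ of draws. It is
$$\min_{k\ge0}\Big[k+\min\Big\{M\sqrt{1+\lambda_{k+1}},\ \Big(M\sum_{j>k}\lambda_j^2\Big)^{1/2}\Big\}\Big].$$
The draws are jointly accurate in total variation, the noise and prior precisions may change adaptively between draws, and the lower bound applies to all algorithms. For long runs, the optimal sampler uses far fewer solves than draws, and a rank polynomially smaller than an accurate truncation requires. It corrects all draws together through a differential equation with rank-one velocity that transports one Gaussian law exactly onto another. For polynomially decaying eigenvalues we also determine the worst-case cost of independent draws from the full hierarchical posterior.

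## 1. Introduction

The Bayesian solution of an inverse problem is a probability distribution, which is usually explored by sampling. When the forward operator is linear and the noise and prior are Gaussian, the unknown is Gaussian given the noise and prior precisions. Hierarchical samplers draw from this conditional distribution at every iteration [2, 12]. Each application of the forward operator or its adjoint may involve a partial differential equation, so the number of applications is the natural measure of cost.

Existing methods exploit the eigenvalue decay of the prior-preconditioned Hessian. One can truncate the Hessian and accept the resulting bias [11, 21]. The low rank independence sampler (LRIS) of Brown, Saibaba and Vallélian [4] removes the bias with a Metropolis–Hastings step, at one forward solve per iteration; see [5, 20] for extensions. Polynomial and Krylov samplers [7, 19] use several solves per draw. Thus one either takes a rank so large that the discarded eigenvalues are undetectable, or pays for each draw separately. The analysis in [4] relates the acceptance rate to the discarded eigenvalues. It leaves open what rank is really needed, and how few solves a long run could use.

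Lower bounds are known for a single Gaussian draw [6, 26] and for a single linear system [8], in terms of condition number, dimension and accuracy. They do not describe the effect of eigenvalue decay or of sharing work between draws.

Our aim is to settle both effects. The formula in the abstract has two branches. The first is attained by low-rank preconditioning followed by a polynomial iteration for each draw, and we show that this familiar approach is optimal for short runs. The second branch requires a new method. Truncation at rank $k$ leaves a Kullback–Leibler divergence of order $M\sum_{j>k}\lambda_j^2$ in the joint law of $M$ draws, when the discarded eigenvalues are small. We show that it can be removed with a number of solves proportional, up to logarithms, to its *square root*.

The method applies Hutchinson's random probe [16] to the whole matrix of draws, and lets the probe evolve so that its noise has no effect on their law. The mechanism resembles a Nosé–Hoover thermostat [15]; thermostats have been used to offset stochastic gradient noise in [10]. That a batch of draws can be accurate without each draw being computed separately is also the theme of sample amplification [1]. To our knowledge, the flow used here and the resulting bounds are new. The lower bound for the first branch adapts the null space argument of [25], which uses the Wishart conditioning technique of [3]. The lower bound for the second branch rests on a rank argument.

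Section 2 formulates the problem. Section 3 presents the sampler and the main theorems. Section 4 compares costs under polynomial eigenvalue decay, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. The Sampling Problem

Consider the model
$$b\mid x,\mu\sim\mathcal N(Ax,\mu^{-1}I),\qquad x\mid\sigma\sim\mathcal N\big(0,\sigma^{-1}(L^\top L)^{-1}\big),$$
with $A\in\mathbb R^{m\times n}$ and $L$ invertible. Then $x\mid b,\mu,\sigma\sim\mathcal N(x_{\rm cond},\Gamma_{\rm cond})$, where $\Gamma_{\rm cond}=(\mu A^\top A+\sigma L^\top L)^{-1}$ and $x_{\rm cond}=\mu\Gamma_{\rm cond}A^\top b$.

We assume that $\mu$ and $\mu/\sigma$ are bounded above. After rescaling $L$, the precisions lie in
$$\Theta=\{(\mu,\sigma):0<\mu\le\bar\mu,\ 0<t:=\mu/\sigma\le1\},$$
where we may take $\bar\mu\ge1$. The prior-preconditioned Hessian is $H=L^{-\top}A^\top AL^{-1}$, and a conditional draw has the form
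$$x=x_{\rm cond}+\sigma^{-1/2}L^{-1}u,\qquad u\sim\mathcal N(0,\Sigma_t),\qquad \Sigma_t=(I+tH)^{-1}.\tag{1}$$

Fix a nonincreasing, nonnegative, square-summable sequence $\lambda$, and put $\tau_k^2=\sum_{j>k}\lambda_j^2$. A problem of any dimensions $m,n$ is *admissible* if the $j$th largest eigenvalue of $H$ is at most $\lambda_j$ for every $j$.

A *sampler* knows $\lambda$, $L$ and $b$. It accesses $A$ only through products $Av$ and $A^\top w$, which we call *solves*. It may be randomized and adaptive, and it works in exact arithmetic. It answers $M$ successive requests $(\mu_i,\sigma_i)\in\Theta$, each of which may depend on the earlier answers, as in a Gibbs sampler.

The sampler is *$\varepsilon$-accurate* if, for every admissible problem and every rule for choosing requests, the joint law of the requests and answers is within $\varepsilon$ in total variation of the law obtained from fresh exact draws (1). Its *cost* is the largest number of solves that it uses. Define
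$$q(\lambda,M)=\min_{k\ge0}\Big[k+\min\big\{M\sqrt{1+\lambda_{k+1}},\ \sqrt M\,\tau_k\big\}\Big].\tag{2}$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|X\|_{L^2}^2=\mathbb E\|X\|_F^2$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3. Sampling with Low-Rank Flows

We first treat a covariance close to the identity, and then reduce (1) to that case.

### 3.1 An Exact Flow with Rank-One Velocity

Let $Z\in\mathbb R^{n\times M}$ be standard Gaussian and let $K$ be symmetric. The columns of $e^KZ$ are independent $\mathcal N(0,e^{2K})$ draws. This matrix is the solution at time one of $\dot Y=KY$, whose velocity costs $M$ products with $K$. For a standard Gaussian $\omega\in\mathbb R^M$, the unbiased estimate $KY\omega\omega^\top$ costs one product. A fixed probe $\omega$ gives the wrong law, but a suitably moving probe gives the right one.

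**Proposition 1.** *Let $K$ be symmetric with $\operatorname{tr}K=0$. The system*
$$\dot Y=KY\omega\omega^\top,\qquad \dot\omega=-Y^\top e^{-2sK}KY\omega\tag{3}$$
*has a solution for all times $s$. If $Y(0)$ and $\omega(0)$ are independent and standard Gaussian, then the columns of $Y(s)$ are independent with law $\mathcal N(0,e^{2sK})$.*

*Proof.* See Appendix A.1.

The trace condition can always be met by replacing $K$ with $\operatorname{diag}(K,-K)$.

### 3.2 Approximating the Flow

Let $Y_j$ and $\omega_j$ be the Taylor coefficients at zero of the solution of (3), with $Y_0=Z$. They satisfy
$$y_j=\sum_{i\le j}Y_i\omega_{j-i},\qquad w_j=\sum_{i\le j}\frac{(-2K)^i}{i!}Ky_{j-i},$$
$$Y_{j+1}=\frac1{j+1}\sum_{i\le j}Ky_i\,\omega_{j-i}^\top,\qquad \omega_{j+1}=-\frac1{j+1}\sum_{i\le j}Y_i^\top w_{j-i}.\tag{4}$$
Hence $U=Y_1+\dots+Y_J$ has rank at most $J$. It can be computed in factored form with $O(J^2)$ products with $K$ and $O(J)$ products with $Z$ or $Z^\top$.

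**Proposition 2.** *In the setting of Proposition 1, suppose that $J\ge1$ and $\sqrt M\|K\|_F\le10^{-4}J^{-3/2}$. Then*
$$\|Z+U-Y(1)\|_{L^2}\le\sqrt M\,2^{-J},\qquad \|U\|_{L^2}\le\sqrt M .$$

*Proof.* See Appendix A.1.

The quantity $\sqrt M\|K\|_F$ measures the statistical distance between $Z$ and $e^KZ$. An update of logarithmic rank therefore covers almost a unit of this distance with negligible error. Algorithm 1 composes such updates. There, $[\varphi]$ denotes the degree-$J$ Taylor polynomial of $\varphi$ at zero, evaluated at the matrix $E$.

> **Algorithm 1** ($M$ draws from $\mathcal N(0,I+E)$).
>
> *Input:* products with a symmetric $E\in\mathbb R^{n\times n}$, a bound $\tau\ge\|E\|_F$, and an order $J$.
>
> 1. Set $T=\lceil2\cdot10^4J^{3/2}(1+\sqrt M\tau)\rceil$, $h=1/T$, $\rho=2^{-J/2}$, and $K=\frac h2\operatorname{diag}\big([\log(1+x)],-[\log(1+x)]\big)$.
> 2. Draw a standard Gaussian $X\in\mathbb R^{2n\times M}$.
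> 3. For $s=0,h,\dots,1-h$:
>    - Let $F_\pm=\operatorname{diag}\big([(1+x)^{\pm s/2}],[(1+x)^{\mp s/2}]\big)$.
>    - Compute $U$ from (4), with a fresh $\omega_0$ and with $Z=F_-X$ applied to vectors but never formed.
>    - Replace $X$ by $\sqrt{1-\rho^2}\,(X+F_+U)+\rho W$, with $W$ a fresh standard Gaussian matrix.
> 4. Return the first $n$ rows of $X$.

**Theorem 1.** *Suppose that $\|E\|\le1/2$ and $\|E\|_F\le\tau$. Algorithm 1 uses at most $C(1+\sqrt M\tau)J^{9/2}$ products with $E$. Its output is within $CJ^{3/2}M(1+\tau)^22^{-J/2}$ in total variation of $M$ independent draws from $\mathcal N(0,I+E)$.*

*Proof.* See Appendix A.2.

Neither bound involves $n$. The noise $\rho W$ converts each step's numerical error into a total variation error. These errors add, so no stability property of (3) is needed.

### 3.3 Low-Rank Preconditioning and Changing Precisions

Let $V$ be an orthonormal basis for the range of $H\Omega$, where $\Omega\in\mathbb R^{n\times2k}$ is standard Gaussian and $k\ge4$. The Nyström approximation
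$$\widehat H=HV(V^\top HV)^\dagger V^\top H$$
costs $O(k)$ solves; see [13] for its use as a preconditioner. It satisfies $0\preceq\widehat H\preceq H$ and $(H-\widehat H)V=0$. Hence $H-\widehat H\preceq(I-VV^\top)H(I-VV^\top)$. The bounds on $(I-VV^\top)H$ in [14, Theorems 10.7 and 10.8] then give, with probability at least $1-7e^{-k}$,
$$\|H-\widehat H\|_F\le C\tau_k,\qquad \|H-\widehat H\|\le C\big(\lambda_{k+1}+\tau_k/\sqrt k\big).\tag{5}$$

Algorithm 1 produces its draws in advance, whereas the requested precisions are not known in advance. We therefore express the covariances $\Sigma_t$ as convex combinations of a few fixed ones. For $t_0\in(0,1]$, define
$$S=(I+t_0\widehat H)^{1/2},\qquad R=t_0S^{-1}(H-\widehat H)S^{-1},\qquad \widetilde D=\sum_{i=0}^J(-R)^i,$$
$$B_0=\widetilde D,\qquad B_l=\widetilde D+2^{-l}\widetilde D(I-S^{-2}\widetilde D)^l\quad(1\le l\le J).$$

**Proposition 3.** *Suppose that $0\preceq\widehat H\preceq H$ and $\|H-\widehat H\|\le1/6$.*

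*(i) Each $B_l$ equals $N_l^{1/2}(I+E_l)N_l^{1/2}$, where $N_l$ is computable from $\widehat H$, and $E_l$ is symmetric with $\|E_l\|\le1/2$ and $\|E_l\|_F\le3\|H-\widehat H\|_F$. A product with $E_l$ costs $O(J^2)$ solves.*

*(ii) Let $t=(1-\theta)t_0$ with $0\le\theta\le1/4$. Put $a_l=(2\theta)^l$ for $1\le l\le J$ and $a_0=1-\sum_{l\ge1}a_l\ge0$. Then $\widetilde\Sigma_t=S^{-1}\big(\sum_la_lB_l\big)S^{-1}$ satisfies*
$$\|S(\widetilde\Sigma_t-\Sigma_t)S\|_*\le C4^{-J}\tau_0^2 .$$
*Moreover, $S\Sigma_tS\succeq\frac67I$.*

*Proof.* See Appendix A.3.

If $u_l\sim\mathcal N(0,B_l)$ are independent, then $S^{-1}\sum_l\sqrt{a_l}\,u_l$ has covariance $\widetilde\Sigma_t$. Forming this combination needs no solves.

### 3.4 Computational Costs

From now on, let $0<\varepsilon\le1/4$ and
$$J=\big\lceil C_0\log\big(M(2+\tau_0+\bar\mu\|b\|^2)/\varepsilon\big)\big\rceil,$$
where $C_0$ is a sufficiently large universal constant. The following is our main result.

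**Theorem 2.** *For every $\lambda$ and $M$, there is an $\varepsilon$-accurate sampler with cost at most*
$$C\,(1+q(\lambda,M))\,J^9 .$$
*Conversely, the cost $Q$ of any $1/4$-accurate sampler satisfies*
$$Q+1\ge\frac{c\,q(\lambda,M)}{\sqrt{1+\log M}},$$
*even if $b=0$ and all requests equal $(1,1)$.*

*Proof.* See Appendices A.3 and A.4.

Suppose, for example, that $\mu$ is known and the hyperprior is supported in $\Theta$. The Gibbs update of $\sigma$ depends on $x$ only through $\|Lx\|$. Theorem 2 then reproduces the entire trajectory of $M$ block Gibbs iterations at the stated cost.

The lower bound combines three inequalities that have no logarithmic loss.

**Proposition 4.** *The cost $Q$ of any $1/4$-accurate sampler satisfies*

*(a) $Q+1\ge c\min\{r,\ M\sqrt{\lambda_r}\}$ for every $r$ with $\lambda_r\ge C$;*

*(b) $Q+1\ge c\min\{r,\ \sqrt{Mr}\,\lambda_r\}$ for every $r\le M$;*

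*(c) $Q+1\ge c\min\{M,\ \sqrt M\,\tau_M\}$.*

*Proof.* See Appendix A.4.

Parts (b) and (c) come from showing that, on the hard problems, any sampler's output is essentially a rank-$Q$ perturbation of $M$ prior draws.

### 3.5 The Joint Posterior

When $\mu$ is unknown, its Gibbs update needs $\|Ax-b\|$, which costs a solve. This can be avoided by drawing the precisions from their marginal posterior first, as in [12]. Define
$$q_{\rm joint}(\lambda,M)=\sum_j\min\{1,M\lambda_j^2\}.$$

**Theorem 3.** *For any hyperprior on $\Theta$, one can generate $M$ independent draws from $\pi(x,\mu,\sigma\mid b)$, with joint total variation error at most $\varepsilon$, using at most $C(1+q_{\rm joint})\varepsilon^{-2}J^9$ solves. Any algorithm that achieves this with $\varepsilon=1/4$ for all hyperpriors and admissible problems has cost $Q$ satisfying*
$$Q+1\ge c\,\max_r\ r\min\{1,M\lambda_r^2\}.$$

*Proof.* See Appendix A.5.

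The proof combines Theorem 2 with variance-reduced trace estimation [18]. Its lower bound is a two-point argument of the kind used for trace estimation in [24].

## 4. Illustration

Let $\lambda_j=(d/j)^\beta$ with $d\ge1$ and $\beta>1/2$, so that the data dominate the prior in about $d$ directions. Then $\tau_k\asymp\sqrt k\,(d/k)^\beta$ for $k\ge1$. Balancing the terms of (2) gives, with constants depending on $\beta$,
$$q(\lambda,M)\asymp\begin{cases}d\,(M/d)^{2/(\beta+2)},&M\le d,\\[2pt] d\,(M/d)^{1/(2\beta+1)},&M\ge d.\end{cases}$$
The optimal rank solves $\lambda_k\asymp(k/M)^2$ for short runs and $\lambda_k\asymp\sqrt{k/M}$ for long runs. The customary cutoff $\lambda_k\asymp1$ is the right one when $M\asymp d$. Both expressions in Theorem 3 are of order $dM^{1/(2\beta)}$, so that theorem is also sharp here, up to logarithms.

Table 1 compares methods for $M\ge d$. The convergence constant $N_1$ of LRIS in [4] is at least $\prod_{j>k}(1+\lambda_j)^{1/2}$. Keeping it bounded requires $\beta>1$ and $k\gtrsim d^{\beta/(\beta-1)}$. An uncorrected truncation is jointly accurate only when $M\tau_k^2\lesssim1$ [9].

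| Method | Solves | $\beta=2,\ M=d^2$ |
|---|---|---|
| LRIS with bounded $N_1$ | $M+d^{\beta/(\beta-1)}$ | $d^2$ |
| Uncorrected truncation | $(Md^{2\beta})^{1/(2\beta-1)}$ | $d^2$ |
| Preconditioned polynomial sampler | $M$ | $d^2$ |
| Conditional draws, Theorem 2 (optimal) | $d(M/d)^{1/(2\beta+1)}$ | $d^{6/5}$ |
| Joint draws, Theorem 3 (optimal) | $dM^{1/(2\beta)}$ | $d^{3/2}$ |

*Table 1. Orders of cost at fixed accuracy, omitting logarithmic factors.*

## 5. Discussion

We have determined, up to logarithms, the number of solves needed for repeated conditional sampling in terms of the eigenvalue bounds and the length of the run. Low-rank preconditioning is part of an optimal method in every regime. For long runs, however, both an accurate truncation and a separate correction of each draw can be polynomially wasteful.

These are complexity results, and we report no numerical experiments. The constants and the power of $J$ are large, the sampler must be given $\lambda$, and it stores $O(MJ^2)$ vectors. The lower bounds are worst-case over admissible problems of all dimensions, so a particular operator may be easier. The lower bound in Theorem 3 is also worst-case over hyperpriors, and it need not match the upper bound for irregular spectra. It remains to remove the logarithmic factors and to find out whether a simple integrator for (3) performs well in floating-point arithmetic.

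## Appendix A. Proofs

We use two standard facts. First, the total variation distance between the $M$-fold products of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most
$$\tfrac32\sqrt M\,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F,\tag{6}$$
and the distance between Gaussians with equal covariance is at most the Mahalanobis distance between their means [9]. Second, a polynomial $f$ of degree at most $\nu$ in Gaussian variables satisfies the hypercontractive inequality $\|f\|_{L^p}\le(p-1)^{\nu/2}\|f\|_{L^2}$ for $p\ge2$ [17, Chapter 5].

### A.1 The flow

*Proof of Proposition 1.* With $Z(s)=e^{-sK}Y(s)$, system (3) becomes
$$\dot Z=KZ(\omega\omega^\top-I),\qquad\dot\omega=-Z^\top KZ\omega.\tag{7}$$
Let $\mathcal E=(\|Z\|_F^2+\|\omega\|^2)/2$. The two terms $\omega^\top Z^\top KZ\omega$ in $\dot{\mathcal E}$ cancel, leaving $\dot{\mathcal E}=-\operatorname{tr}(Z^\top KZ)$. Thus $|\dot{\mathcal E}|\le2\|K\|\mathcal E$, and solutions exist for all time.

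The divergence of the vector field $v$ in (7) is
$$(\operatorname{tr}K)(\|\omega\|^2-M)-\operatorname{tr}(Z^\top KZ)=\dot{\mathcal E}.$$
Hence $\operatorname{div}(e^{-\mathcal E}v)=0$. By Liouville's theorem, (7) preserves the standard Gaussian law of $(Z,\omega)$. The claim follows from $Y(s)=e^{sK}Z(s)$. $\square$

Let $\mathcal L=v\cdot\nabla$ and $\Delta=\sqrt M\|K\|_F$.

**Lemma 1.** *If $f(Z,\omega)$ is a polynomial of degree at most $\nu$, where $\nu\ge1$, then $\mathcal Lf$ has degree at most $\nu+2$ and $\|\mathcal Lf\|_{L^2}\le36\,\nu^{5/2}\Delta\|f\|_{L^2}$.*

*Proof.* Unmarked norms of functions are $L^2$ norms. The proof has three steps.

*1. Decomposition.* By orthogonal invariance, take $K=\operatorname{diag}(\kappa_i)$. Let $z_i$ be the rows of $Z$, and set
$$\mathcal R_i=\omega\cdot\nabla_{z_i}-z_i\cdot\nabla_\omega,\qquad \mathcal T_i=\langle z_i,\omega\rangle\mathcal R_i-z_i\cdot\nabla_{z_i}+\omega\cdot\nabla_\omega .$$
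Since $\sum_i\kappa_i=0$, we have $\mathcal L=\sum_i\kappa_i\mathcal T_i$. Let $\mathbb E_i$ denote expectation over $z_i$ alone. If $g$ does not depend on $z_i$, then $\mathbb E_i[\langle z_i,\omega\rangle\mathcal R_ig]=-\omega\cdot\nabla_\omega g$. Therefore
$$\mathbb E_i\mathcal T_i\mathbb E_i=0.\tag{8}$$

*2. A single term.* The operator $\mathcal R_i$ generates the rotations of the pair $(z_i,\omega)$, which preserve the Gaussian measure. Along each orbit, $f$ is a trigonometric polynomial of degree at most $\nu$. Parseval's identity gives $\|\mathcal R_if\|\le\nu\|f\|$.

For $g$ of degree at most $\nu$, Hölder's inequality and hypercontractivity give
$$\|\langle z_i,\omega\rangle g\|\le\|\langle z_i,\omega\rangle\|_{L^{2\nu+2}}\|g\|_{L^{2+2/\nu}}\le e(2\nu+1)\sqrt M\,\|g\|.$$

The operator $z_i\cdot\nabla_{z_i}$ is the sum of the Hermite number operator and the Laplacian in $z_i$. The first has norm at most $\nu$ on these polynomials. The second has norm at most $\sqrt M\nu$, since $\mathbb E\|\nabla^2_{z_i}f\|_F^2\le\nu^2\|f\|^2$. The same holds for $\omega\cdot\nabla_\omega$. Altogether,
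$$\|\mathcal T_if\|\le13\,\nu^2\sqrt M\,\|f\|.\tag{9}$$

*3. Summation.* A Hermite product of degree at most $\nu$ involves at most $\nu$ rows, so
$$\sum_i\|f-\mathbb E_if\|^2\le\nu\|f\|^2.\tag{10}$$
By (9), (10) and Cauchy–Schwarz,
$$\Big\|\sum_i\kappa_i\mathcal T_i(f-\mathbb E_if)\Big\|\le13\,\nu^{5/2}\Delta\|f\|.$$
The remaining part of $\mathcal Lf$ is $g=\sum_i\kappa_ig_i$, where $g_i=\mathcal T_i\mathbb E_if$. By (8), $\mathbb E_ig_i=0$. Applying (10) to $g$, we get
$$\|g\|^2=\sum_i\kappa_i\langle g_i,g-\mathbb E_ig\rangle\le13\,\nu^2\Delta\|f\|\cdot\sqrt{\nu+2}\,\|g\|.$$
The two bounds add to at most $13(1+\sqrt3)\nu^{5/2}\Delta\|f\|$. $\square$

*Proof of Proposition 2.* Let $P_j=(K+\mathcal L)^jZ$, where $K$ acts by left multiplication and $\mathcal L$ acts entrywise. This matrix polynomial has degree at most $2j+1$, and
$$Y^{(j)}(s)=e^{sK}P_j(Z(s),\omega(s)).$$
Since the flow preserves the measure and $\|K\|\le\Delta$, we have $\|Y^{(j)}(s)\|_{L^2}\le e^\Delta\|P_j\|_{L^2}$ for $0\le s\le1$.

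Now $P_1=KZ\omega\omega^\top$, so $\|P_1\|_{L^2}^2=M(M+2)\|K\|_F^2\le3M\Delta^2$. Lemma 1 gives $\|P_{j+1}\|_{L^2}\le37(2j+1)^{5/2}\Delta\|P_j\|_{L^2}$. The integral form of Taylor's remainder and $J!\ge(J/e)^J$ yield
$$\|Z+U-Y(1)\|_{L^2}\le e^\Delta\sqrt{3M}\,\Delta\,\big(37e\,3^{5/2}J^{3/2}\Delta\big)^J\le\sqrt M\,2^{-J}.$$
Finally, $\|Y(1)-Z\|_{L^2}\le e^\Delta\sqrt{3M}\,\Delta$, which gives the bound on $U$. $\square$

### A.2 Proof of Theorem 1

Each of the $T$ steps uses $O(J^2)$ products with $K$ or $F_\pm$, and each such product costs $2J$ products with $E$. This proves the cost bound.

For the error bound, we may assume that $\eta=(1+\tau)2^{-J}$ is below a small constant, since otherwise the bound exceeds one. Let
$$\Psi=\tfrac12\operatorname{diag}\big(\log(I+E),-\log(I+E)\big),$$
so that $\|\Psi\|_F\le\tau$. All Taylor coefficients used in Algorithm 1 are at most one in absolute value. Each remainder is therefore at most $2^{1-J}|x|$ for $|x|\le1/2$, and
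$$\|K-h\Psi\|_F\le3h\tau2^{-J},\qquad\|F_\pm-e^{\pm s\Psi}\|_F\le3\eta.\tag{11}$$
All these matrices commute, and $F_\pm$ have spectrum in $[1/2,2]$. Also $\operatorname{tr}K=0$ and $\|K\|_F\le2h\tau$, so Proposition 2 applies.

Let $\pi_s$ be the law of $e^{s\Psi}Z$ for a standard Gaussian $Z$, and suppose that $X\sim\pi_s$ at the start of a step. By (6) and (11), at a cost of $C\sqrt M\eta$ in total variation, we may instead suppose that $Z=F_-X$ is exactly standard Gaussian. Then
$$X+F_+U-F_-^{-1}Y(1)=F_-^{-1}\big(Z+U-Y(1)\big)+(F_+-F_-^{-1})U.$$
By Proposition 2, this has $L^2$ norm at most $C\sqrt M\eta$.

After the noise is added, the new state is within $C\sqrt M\eta/\rho$ in total variation of $\sqrt{1-\rho^2}F_-^{-1}Y(1)+\rho W$. By Proposition 1, the latter has independent Gaussian columns with covariance
$$(1-\rho^2)F_-^{-2}e^{2K}+\rho^2I.$$
This differs from $e^{2(s+h)\Psi}$ by at most $C\eta$ in Frobenius norm.

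Thus one step maps $\pi_s$ to within $C\sqrt M(1+\tau)2^{-J/2}$ of $\pi_{s+h}$. Markov kernels contract total variation, so the errors of the $T$ steps add. Under $\pi_1$, the first $n$ rows form $M$ independent $\mathcal N(0,I+E)$ draws. $\square$

### A.3 The upper bound

*Proof of Proposition 3.* We have $0\preceq R\preceq I/6$ and $\|R\|_F\le\|H-\widehat H\|_F\le\tau_0$. Let
$$D=(I+R)^{-1}=S\Sigma_{t_0}S,\qquad\Phi_l(D)=D(I-S^{-2}D)^l.$$
The map $\Phi_l$ preserves symmetry. If $\frac56I\preceq D_1,D_2\preceq I$, then $\|I-S^{-2}D_i\|\le7/6$. Telescoping gives, in any unitarily invariant norm,
$$\|\Phi_l(D_1)-\Phi_l(D_2)\|\le(l+1)(7/6)^l\|D_1-D_2\|\le2^{l+1}\|D_1-D_2\|.\tag{12}$$
Both $D$ and $\widetilde D$ lie between $I-R$ and $I$.

For (i), take $N_0=I$ and $N_l=I+2^{-l}\Phi_l(I)\succeq I$. By (12), $\|B_l-N_l\|\le3\|R\|$ in both the spectral and Frobenius norms. A product with $B_l$ needs $O(J)$ products with $\widetilde D$, each costing $O(J)$ solves.

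For (ii), note that $I+tH=\Sigma_{t_0}^{-1}\big(I-\theta(I-\Sigma_{t_0})\big)$. Hence
$$S\Sigma_tS=\sum_{l\ge0}\theta^lS\Sigma_{t_0}(I-\Sigma_{t_0})^lS=\sum_{l\ge0}\theta^l\Phi_l(D),\qquad S\widetilde\Sigma_tS=\sum_{l=0}^J\theta^l\Phi_l(\widetilde D).$$
By (12), the terms with $l\le J$ differ in total by at most $4\|\widetilde D-D\|_*\le4\operatorname{tr}R^{J+1}$. For $l>J$, the bound $\|S\Sigma_{t_0}^{1/2}\|^2=\|D\|\le1$ gives $\|\Phi_l(D)\|_*\le\operatorname{tr}(I-\Sigma_{t_0})^l\le\tau_0^2$. Summing proves the error bound. Finally, $S\Sigma_tS\succeq D\succeq\frac67I$. $\square$

*Proof of the upper bound in Theorem 2.* Let $k_0$ attain the minimum $q$ in (2). Set $k=2\lceil q\rceil+J$ and $\kappa=1+\lambda_{k+1}$. If the second branch of (2) is the smaller at $k_0$, then
$$\tau_k\le\frac q{\sqrt M},\qquad\lambda_{k+1}\le\frac{\tau_{k_0}}{\sqrt{k-k_0}}\le\sqrt{k/M}.\tag{13}$$
Let $C_1$ be a large constant. We treat the centered vector $u$ in (1) in two cases, and then the mean.

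*1. Short runs: $M\le C_1k$.* Here $M\sqrt\kappa\le Ck$, either directly from (2) or from (13).

Build $\widehat H$ from the range of $H^p\Omega$, with $p$ odd and of order $J$. The inequality $\|(I-VV^\top)H\|^p\le\|(I-VV^\top)H^p\|$ of [14, Proposition 8.6], together with the range finder bound for $H^p$, gives
$$\|H-\widehat H\|\le\big(C\kappa^{p-1}(\kappa+\tau_0)\big)^{1/p}\le2\kappa$$
with probability at least $1-7e^{-k}$.

Write $(1+x)^{-1/2}=1+x\psi(x)$. The function $\psi$ is analytic and bounded on $\operatorname{Re}x\ge-1/2$. Apply Bernstein's approximation theorem [22, Theorem 8.2] to $\psi$ on $[0,2\kappa]$. It gives a polynomial $f$ of degree $O(\sqrt\kappa J)$ with $|(1+x)f(x)^2-1|\le2^{-J}x$ on that interval.

For a request with ratio $t$, form $S$ and $R$ with $t_0=t$, and take $u=S^{-1}f(R)z$ for a fresh standard Gaussian $z$. By (6), the error per request is at most $C2^{-J}\tau_0$. The total cost is $O(kJ)$.

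*2. Long runs: $M>C_1k$.* Now $q<M$, so (13) holds. For large $C_1$, (5) gives $\|H-\widehat H\|\le1/6$ and $\sqrt M\|H-\widehat H\|_F\le Cq$.

Consider the $O(J)$ values $t_0=(3/4)^i\ge2^{-J}$. For each of them and each $l\le J$, use Proposition 3(i) and Algorithm 1 to generate $M$ draws from $\mathcal N(0,B_l)$, independently across batches. The cost is
$$O(k)+O(J^2)\cdot O\big((1+q)J^{9/2}\big)\cdot O(J^2)\le C(1+q)J^9.$$
By Theorem 1, these batches may be replaced by exact ones at a total variation cost of $CJ^4M(1+\tau_0)^22^{-J/2}$.

Answer the $i$th request by combining the $i$th columns as in Proposition 3(ii). For exact batches these columns are independent of the earlier answers, so the answer is conditionally $\mathcal N(0,\widetilde\Sigma_t)$. If $t<2^{-J}$, use a fresh standard Gaussian vector instead. By (6), the error per request is at most $C2^{-J}(1+\tau_0)^2$.

*3. The mean.* We have $x_{\rm cond}=tL^{-1}(I+tH)^{-1}g$ with $g=L^{-\top}A^\top b$. The Krylov spaces of $I+tH$ and $g$ do not depend on $t$. Build one of dimension $k+O(\sqrt\kappa J)$, which is $O(kJ)$ in both cases, and use the Galerkin solution in it.

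For the error, take the residual polynomial with zeros at the $k$ largest eigenvalues of $I+tH$, multiplied by a normalized Chebyshev polynomial for $[1,\kappa]$. This bounds the relative energy-norm error by $2^{-J}$. Since $x_{\rm cond}^\top\Gamma_{\rm cond}^{-1}x_{\rm cond}\le\mu\|b\|^2$, the Mahalanobis error is at most $2^{-J}\sqrt{\bar\mu}\,\|b\|$, uniformly on $\Theta$.

Couple the answers to exact ones successively. The sum of all the errors above, including the failure probability $7e^{-k}$, is at most $\varepsilon$ when $C_0$ is large. $\square$

### A.4 The lower bound

Throughout, $L=I$, $b=0$ and $\mu=\sigma=1$. We take $A$ random, and stop the sampler after $Q$ solves if $A$ is not admissible.

We use the standard conditioning property of a standard Gaussian matrix $G$. Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors to which an adaptive algorithm has applied $G$ and $G^\top$, respectively. Given its random seed and the responses, the block
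$$P_{\mathcal U^\perp}GP_{\mathcal V^\perp}\tag{14}$$
is a standard Gaussian map from $\mathcal V^\perp$ to $\mathcal U^\perp$. Indeed, each new query reveals at most one row or column of this block, in a basis determined by the past.

*Proof of Proposition 4(a).* We may assume that $r$ is large. For a large constant $C_2$, put
$$\gamma=\min\{\lambda_r,r^2\},\qquad s=\lceil C_2r/\sqrt\gamma\rceil,\qquad M'=\min\{M,\lfloor s/16\rfloor\}.$$
If the constant in the hypothesis is large enough, then $C_2\le s\le r/16$. Let $A=\sqrt{\gamma/(9r)}\,G$ with $G\in\mathbb R^{(r-s)\times r}$. This is admissible with probability at least $1-e^{-r/2}$. Let $\Pi$ project onto $\ker G$, let $X$ consist of the first $M'$ answers, and let $P_X$ project onto their span.

*1. Exact draws lie near the kernel.* For exact draws, $\Pi X$ is a standard Gaussian $s\times M'$ matrix in a basis of the kernel. Its least singular value is at least $\sqrt s/2$ with probability at least $1-e^{-s/32}$. The inverse Wishart mean gives
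$$\mathbb E\|(I-\Pi)X\|_F^2\le M'\,\frac{9r}\gamma\,\frac{r-s}{s-1}\le\frac{18M's}{C_2^2}.$$
So, with probability at least $0.9$, the matrix $X$ has full column rank and $\operatorname{tr}\big(P_X(I-\Pi)\big)\le M'/2$. The sampler's output must therefore satisfy
$$\mathbb E\operatorname{tr}(P_X\Pi)\ge M'/4.\tag{15}$$

*2. Each query finds little of the kernel.* This step adapts [25, Lemma 4.5] to forward and adjoint products. Assume $Q+M'\le r/4$, since otherwise $Q\ge r/8$. Append the columns of $X$ as forward queries, and orthonormalize all forward queries. After each product $Gv$, also reveal $G^\top Gv$. Then $G\mathcal V\subset\mathcal U$ before each query, and $\mathcal U,\mathcal V$ have dimension at most $r/4$.

Before a forward query $v\perp\mathcal V$, the space
$$\mathcal Y=\{y\in\mathcal V^\perp:P_{\mathcal U}Gy\in G\mathcal V\}$$
is known and has dimension at least $r/2$. The space
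$$\mathcal K=P_{\mathcal V^\perp}(\ker G)=\{y\in\mathcal Y:P_{\mathcal U^\perp}Gy=0\}$$
has dimension at most $s$. By (14), its conditional law is invariant under rotations of $\mathcal Y$. Since $v\perp\mathcal V$, we have $\|\Pi v\|\le\|P_{\mathcal K}v\|$, and hence $\mathbb E\|\Pi v\|^2\le2s/r$.

Summing over forward queries and using (15) gives $M'/4\le2(Q+M')s/r$. Thus
$$Q\ge\frac{M'r}{16s}\ge c\min\{r,M\sqrt{\lambda_r}\}.\qquad\square$$

**Lemma 2.** *Let $\Lambda=\operatorname{diag}(\gamma_1,\dots,\gamma_r)$ have nonincreasing entries with $0\le\gamma_j\le\lambda_j/2$. Let $Z\in\mathbb R^{r\times M}$ be standard Gaussian. Suppose that*
$$\Pr(Z\in\mathcal A_0)\ge0.9,\qquad\Pr\big((I+\Lambda)^{-1/2}Z\in\mathcal A_1\big)\ge0.9.$$
*If a $1/4$-accurate sampler has cost $Q$, then there are $W_0\in\mathcal A_0$ and $W_1\in\mathcal A_1$ with $\operatorname{rank}(W_1-W_0)\le Q$.*

*Proof.* Take $A=\Lambda^{1/2}G/\sqrt n$ with $G\in\mathbb R^{r\times n}$, and let $n\to\infty$. Since $GG^\top/n\to I$, the problem is admissible with probability tending to one. Each solve can be simulated by one product with $G$ or $G^\top$.

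Let $X\in\mathbb R^{n\times M}$ be the output. Form $G'$ by keeping the final block (14) and resampling the other blocks. Then $G'$ is standard Gaussian and independent of $X$, and $\operatorname{rank}(G-G')\le\dim\mathcal U+\dim\mathcal V\le Q$. Set
$$W_1=GX/\sqrt n,\qquad W_0=G'X/\sqrt n,$$
and let $\mathcal D$ be the event $\|X^\top X/n-I\|\le n^{-1/3}$.

For exact draws, $\Pr(\mathcal D)\to1$, because their covariance lies between $0$ and $I$ and differs from $I$ by rank at most $r$. Given $G$, the columns of $W_1$ then have covariance
$$(GG^\top/n)(I+\Lambda GG^\top/n)^{-1}\to(I+\Lambda)^{-1}.$$
Hence, for the sampler, $\Pr(\mathcal D,\ W_1\in\mathcal A_1)\ge0.65-o(1)$.

Given $X$, the rows of $W_0$ are independent $\mathcal N(0,X^\top X/n)$. Hence $\Pr(\mathcal D,\ W_0\notin\mathcal A_0)\le0.1+o(1)$. For large $n$, both memberships hold with positive probability. $\square$

*Proof of Proposition 4(b) and (c).* In each case we choose a symmetric matrix function $B(W)$ with $\operatorname{rank}(B(W_1)-B(W_0))\le2Q$. If $\|B\|\le w$ on $\mathcal A_0\cup\mathcal A_1$, it follows that
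$$|\operatorname{tr}B(W_1)-\operatorname{tr}B(W_0)|\le4Qw.\tag{16}$$

For (b), take $\Lambda=\gamma I_r$ with $\gamma=\min\{\lambda_r/2,\sqrt{r/M}\}$, and $B(W)=WW^\top-MI$. Since $r\le M$, both $\|B(Z)\|$ and $|\operatorname{tr}B(Z)|$ are at most $C\sqrt{Mr}$ with probability at least $0.9$ [23, Section 4.6]. Let $\mathcal A_0$ be this event, and let $\mathcal A_1=(1+\gamma)^{-1/2}\mathcal A_0$. We have
$$B\big((1+\gamma)^{-1/2}Z\big)=\frac{B(Z)-\gamma MI}{1+\gamma},\qquad\gamma M\le\sqrt{Mr}.$$
So (16) holds with $w=C\sqrt{Mr}$, and the traces differ by at least $\gamma Mr/2-C\sqrt{Mr}$. This gives $Q+1\ge c\gamma\sqrt{Mr}$, as claimed.

For (c), assume $\tau_M>0$ and fix $r\ge M$. Set $\gamma_j=a\lambda_{\max(j,M)}$, where $a$ is the largest number in $(0,1/2]$ for which $\tau:=\|\Lambda\|_F\le\sqrt M$. Then $\|\Lambda\|\le\tau/\sqrt M\le1$. Take $B(W)=W^\top\Lambda W-(\operatorname{tr}\Lambda)I$.

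For any fixed diagonal $D$ with $0\preceq D\preceq\Lambda$, with probability at least $0.9$,
$$\|Z^\top DZ-(\operatorname{tr}D)I\|\le C\big(\sqrt M\|D\|_F+M\|D\|\big)\le C\sqrt M\tau,$$
$$|\operatorname{tr}(Z^\top DZ)-M\operatorname{tr}D|\le C\sqrt M\tau.$$
The first bound follows from Bernstein's inequality on a $1/4$-net of the unit sphere in $\mathbb R^M$, and the second from Chebyshev's inequality.

Use $D=\Lambda$ to define $\mathcal A_0$, and $D=\Lambda(I+\Lambda)^{-1}$ to define $\mathcal A_1$. The traces of these two choices of $D$ differ by a number in $[\tau^2/2,\tau^2]$, and $\tau^2\le\sqrt M\tau$. So (16) holds with $w=C\sqrt M\tau$, and the traces of $B$ differ by at least $M\tau^2/2-C\sqrt M\tau$. Hence $Q+1\ge c\sqrt M\tau$. Letting $r\to\infty$ proves (c). $\square$

*Proof of the lower bound in Theorem 2.* Let $k=\lceil2(Q+1)/c\rceil$, with $c$ from Proposition 4. Each minimum in that proposition is less than $k$.

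If $M\le k$, then either $\lambda_{k+1}<C$ or part (a) applies with $r=k+1$. In both cases $M\sqrt{1+\lambda_{k+1}}\le Ck$.

If $M>k$, part (b) gives $M\lambda_r^2\le k^2/r$ for $k<r\le M$, and part (c) gives $M\tau_M^2\le k^2$. Therefore $M\tau_k^2\le k^2(1+\log M)$.

In either case $q(\lambda,M)\le Ck\sqrt{1+\log M}$. $\square$

### A.5 Proof of Theorem 3

The marginal posterior of the precisions is
$$\pi(\mu,\sigma\mid b)\propto\pi(\mu,\sigma)\,\mu^{m/2}\det(I+tH)^{-1/2}\exp\Big(-\frac\mu2\|b\|^2+\frac12x_{\rm cond}^\top\Gamma_{\rm cond}^{-1}x_{\rm cond}\Big).\tag{17}$$

*Upper bound.* Let $k_0$ be the number of indices with $M\lambda_j^2>1$. Then $q_{\rm joint}=k_0+M\tau_{k_0}^2\ge q-1$. Take $k=\lceil C(q_{\rm joint}+J)\rceil$. As in (13), the bounds (5) give, except with probability $7e^{-k}$,
$$\|H-\widehat H\|\le1/6,\qquad M\|H-\widehat H\|_F^2\le Cq_{\rm joint}.$$
The Galerkin solution of Appendix A.3 gives the quadratic form in (17) within $4^{-J}\bar\mu\|b\|^2$, uniformly on $\Theta$.

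For the determinant, use $\log(I+tH)=\int_0^t(I-\Sigma_s)\,ds/s$. Define $\widetilde\Sigma_s$ by Proposition 3 for $s\ge2^{-J}$, with the centers $(3/4)^i$, and put $\widetilde\Sigma_s=I-sH$ for smaller $s$. Let
$$D_t=\int_0^t(I-\widetilde\Sigma_s)\frac{ds}s-\log(I+t\widehat H).$$
Since $S\succeq I$, Proposition 3(ii) shows that $D_t$ is within $CJ4^{-J}\tau_0^2$ of $\log(I+tH)-\log(I+t\widehat H)$ in nuclear norm. The latter has Frobenius norm at most $\|H-\widehat H\|_F$, because a 1-Lipschitz function is also 1-Lipschitz on symmetric matrices in that norm. For a given vector $z$, $O(J^4)$ solves determine $D_tz$ for all $t$.

Draw $p=\lceil C(1+q_{\rm joint})/\varepsilon^2\rceil$ standard Gaussian vectors $z_i$, and estimate $\log\det(I+tH)$ by
$$\log\det(I+t\widehat H)+\frac1p\sum_{i=1}^pz_i^\top D_tz_i.$$
The centered error $e_t$ has variance $v_t=2\|D_t\|_F^2/p\le c\varepsilon^2/M$. The chi-squared moment generating function gives $\mathbb Ee^{-e_t/2}\le e^{v_t}$, and Jensen's inequality gives $\mathbb Ee^{-e_t/4}\ge1$. Thus $\mathbb E(1-e^{-e_t/4})^2\le Cv_t$.

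Let $\widehat\pi$ be (17) with these approximations inserted. Normalizing a vector at most doubles its distance from a given unit vector. Apply this to the square roots of the densities and integrate over $(\mu,\sigma)$. The expected squared Hellinger distance between $\widehat\pi$ and (17) is then at most $c\varepsilon^2/M$, the deterministic errors being absorbed by the choice of $J$. Here $c$ can be made as small as we wish.

Squared Hellinger distance is subadditive over products, so $M$ draws from $\widehat\pi$ have joint total variation error at most $\varepsilon/2$. They need no further solves. Submit them as requests to an independent $\varepsilon/2$-accurate sampler from Theorem 2.

*Lower bound.* Fix $r$, which we may assume large, and put $\gamma=\min\{\lambda_r,1\}/18$. Let $L=I$, $b=0$, and
$$A=\sqrt{a\gamma/r}\,G,\qquad G\in\mathbb R^{r\times r},\qquad a\in\{1,1+\eta\},\qquad\eta=\frac{c}{\sqrt{(Q+1)r}}.$$
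With probability at least $1-e^{-r/2}$, the problem is admissible and $\|H\|\le1$. By (14), the responses to $Q$ solves can be simulated from $Qr$ independent $\mathcal N(0,a)$ variables. So, by (6), the algorithm's output laws for the two values of $a$ are within $0.1$ in total variation.

Take a hyperprior supported on $\mu=1$, $\sigma\in\{1,2\}$. By (17), the posterior log odds equal a constant of our choice minus $\phi/2$, where
$$\phi=\operatorname{tr}f(H),\qquad f(x)=\log(1+x)-\log(1+x/2).$$
We have $0<f'\le1/2$ on $[0,\infty)$ and $f'\ge1/6$ on $[0,1]$. Hence the means of $\phi$ for the two values of $a$ differ by some $\delta\ge c\eta\gamma r$. The Gaussian Poincaré inequality gives $\operatorname{Var}\phi\le4\gamma^2$ in both cases. Choose the prior odds so that the posterior log odds vanish when $\phi$ is midway between its two means.

Suppose that $Q+1\le c\min\{r,Mr\gamma^2\}$ with $c$ small. Then $\delta\ge C\max\{\gamma,M^{-1/2}\}$ with $C$ large. With probability at least $0.98$, the log odds have magnitude at least $\delta/8$ and a sign that identifies $a$. On that event, a majority vote among $M$ exact draws of $\sigma$ fails with probability at most $\cosh(\delta/16)^{-M}\le0.02$.

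Applied to the algorithm's output, the same vote is therefore correct with probability at least $0.65$ for each value of $a$. This contradicts the bound $0.1$ on total variation. $\square$

## References

[1] B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.

[2] J. M. Bardsley. MCMC-based image reconstruction with uncertainty quantification. *SIAM J. Sci. Comput.*, 34, 2012.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[4] D. A. Brown, A. Saibaba, and S. Vallélian. Low rank independence samplers in Bayesian inverse problems. arXiv:1609.07180.

[5] E. Buser and J. Chung. Efficient sampling approaches based on generalized Golub–Kahan methods for large-scale hierarchical Bayesian inverse problems. arXiv:2502.03281.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

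[7] E. Chow and Y. Saad. Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. *SIAM J. Sci. Comput.*, 36, 2014.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[9] L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

[10] N. Ding, Y. Fang, R. Babbush, C. Chen, R. D. Skeel, and H. Neven. Bayesian sampling using stochastic gradient thermostats. *NeurIPS*, 2014.

[11] H. P. Flath, L. C. Wilcox, V. Akçelik, J. Hill, B. van Bloemen Waanders, and O. Ghattas. Fast algorithms for Bayesian uncertainty quantification in large-scale linear inverse problems based on low-rank partial Hessian approximations. *SIAM J. Sci. Comput.*, 33, 2011.

[12] C. Fox and R. A. Norton. Fast sampling in a linear-Gaussian inverse problem. *SIAM/ASA J. Uncertain. Quantif.*, 4, 2016.

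[13] Z. Frangella, J. A. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 44, 2023.

[14] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53, 2011.

[15] W. G. Hoover. Canonical dynamics: equilibrium phase-space distributions. *Phys. Rev. A*, 31, 1985.

[16] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 19, 1990.

[17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.

[19] A. Parker and C. Fox. Sampling Gaussian distributions in Krylov spaces with conjugate gradients. *SIAM J. Sci. Comput.*, 34, 2012.

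[20] A. K. Saibaba, J. Bardsley, D. A. Brown, and A. Alexanderian. Efficient marginalization-based MCMC methods for hierarchical Bayesian inverse problems. arXiv:1811.01091.

[21] A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio, and Y. Marzouk. Optimal low-rank approximations of Bayesian linear inverse problems. *SIAM J. Sci. Comput.*, 37, 2015.

[22] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] K. Wimmer, Y. Wu, and P. Zhang. Optimal query complexity for estimating the trace of a matrix. *ICALP*, 2014.

[25] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

[26] H. Zhou and T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492.
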